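\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\rsf}{\mathsf{r}}
\newcommand{\ksf}{\mathsf{k}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
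\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator*{\Argmin}{Argmin}

\title{On whole-space convergence of degenerate proximal point\\ and augmented Lagrangian methods\\ for semi-algebraic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A degenerate preconditioner controls the proximal point iterates only in its range. The general theory obtains convergence of the kernel components by assuming a single-valued Lipschitz resolvent. We remove both assumptions for finite-dimensional semi-algebraic operators whose restricted graph lies in the subdifferential of a convex semi-algebraic function. If ties are broken by a semi-algebraic rule, such as least norm, the whole sequence either converges or tends to infinity in norm. With such a rule, the primal iterates of the exact augmented Lagrangian method with constant penalty converge to a solution of every convex semi-algebraic program whose solution set is nonempty and bounded. This covers semidefinite programs, and needs neither uniqueness of the solution nor existence of a Lagrange multiplier. The main step is a non-oscillation theorem in discrete time: if $\psi$ is proper, closed, convex and semi-algebraic, then every sequence with $x^{k+1}\in\partial\psi(x^k)$ eventually stays inside or outside any given semi-algebraic set. The results hold in every polynomially bounded o-minimal structure. Two examples show that the convergence theorem fails without the subdifferential structure or without definability.
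\end{abstract}

\section{Introduction}

\subsection{Motivation}
Let $\cA:\cH\to2^{\cH}$ be an operator and let $\cQ$ be self-adjoint and positive semi-definite. The degenerate preconditioned proximal point method (PPM) for $0\in\cA x$ is
\begin{equation}\label{T}
x^{k+1}\in\cT x^k,\qquad \cT:=(\cA+\cQ)^{-1}\cQ .
\end{equation}
Only the component $x^k_\rsf\in\ran\cQ$ is regularized. The component $x^k_\ksf\in\ker\cQ$ is recomputed at each step. A basic instance is the augmented Lagrangian method (ALM) for $\min\{f(u):Bu=b\}$:
\begin{equation}\label{alm}
u^{k+1}\in\Argmin_u\ f(u)+\frac\tau2\,|Bu-b-q^k|^2,\qquad q^{k+1}=q^k-(Bu^{k+1}-b).
\end{equation}
The scaled multiplier $q^k$ is the range component, and the primal iterate $u^k$ is the kernel component.

Xue and Zhang \cite{XZ} showed that the range components are governed by the \emph{restricted graph} $\gra\cA\cap(\cH\times\ran\cQ)$. They converge under restricted maximal monotonicity when a zero exists, even if $\cT$ is multi-valued. Convergence in the whole space is proved in \cite[Sect.~5.3]{XZ} for single-valued and Lipschitz $\cT$.

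For the ALM, single-valuedness fails as soon as the program has a multiplier and two solutions. Every subproblem met along the way may still have a unique solution, but $u^{k+1}$ can then be a function of $q^k$ that is discontinuous at the limit. Whether $u^k$ converges depends on the direction from which $q^k$ arrives, or on which side of a tangent hypersurface it lies. Rates and finite length do not decide this. We show that, for semi-algebraic data, the range components eventually stay on one side of \emph{every} semi-algebraic set.

\subsection{Related works}
Rockafellar \cite{Roc} identified the ALM with a dual PPM. Under standard hypotheses this gives convergence of the multipliers and optimality of the primal cluster points. Bredies, Chenchene, Lorenz and Naldi \cite[Theorem~2.9]{BCLN} obtained whole-space convergence of \eqref{T} when $(\cA+\cQ)^{-1}$ is Lipschitz, and \cite{XZ} weakened this to Lipschitz continuity on $\ran\cQ$. Li, Rockafellar and Sun \cite{LRS} treat multi-valued resolvents in finite dimension. For maximally monotone $\cA$, they show that one bounded fiber of kernel components makes all such fibers compact and locally bounded. This bounds the iterates, but it does not make them converge (Example~\ref{eg_1}).

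The Kurdyka--{\L}ojasiewicz inequality \cite{Kur} gives finite length of bounded proximal sequences \cite{AB}. That estimate concerns the regularized variables. Without a tameness assumption, many methods of smooth convex optimization fail to converge \cite{BP}.

For gradient \emph{flows}, Kurdyka, Mostowski and Parusi\'nski \cite{KMP} proved the existence of limiting secants and recorded the stronger non-oscillation conjecture of Moussu and Kurdyka. Proofs were recently given by Ding \cite{Ding} for analytic potentials and by Do, Jentzen and Kuckuck \cite{DJK} for definable $C^1$ potentials. These theorems do not apply to proximal sequences.

Our proof follows the plan of \cite{Ding}. From that work we take Lemmas~\ref{l_der} and~\ref{l_red}, the ball and cone frames, the quadratic correction of normal coordinates in the ball, and the idea of sorting energy levels into finitely many groups to rule out radial excursions. We include the proofs that we need.

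Discrete time brings a further difficulty. A proximal map can collapse some directions superlinearly while hardly moving others, so a single step may cross many scales. We handle this by aligning the coordinates of each point with its successor, by two-point convexity inequalities, and by a monotonicity argument that fixes the scale of consecutive steps.

\subsection{Contributions and organization}
Sect.~\ref{sec_germs} collects the geometric tools. Sect.~\ref{sec_energy} constructs an energy for single steps and proves a length estimate.

Theorem~\ref{t_osc} states that every sequence with $x^{k+1}\in\partial\psi(x^k)$ is non-oscillating, if $\psi$ is proper, closed, convex and definable on $\R^n$. The sequence may be unbounded, and the subgradients may be chosen arbitrarily.

Theorem~\ref{t_con} applies this to \eqref{T} under Assumption~\ref{ass}. With a definable selection from $\cT$, the iterates converge or tend to infinity in norm. With the nearest-point selection, they converge whenever they are bounded. Corollary~\ref{c_alm} gives, for either selection, primal convergence of the exact ALM with constant penalty on definable convex programs with a nonempty bounded solution set.

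\subsection{Notations, assumptions and preliminaries}
All spaces are Euclidean, and $\Gamma_0$ is the class of proper closed convex functions. We write $Dh$ for the Jacobian of $h$.

\emph{Definable} refers to a fixed polynomially bounded o-minimal structure on the real field \cite{DM}. The reader may replace it by \emph{semi-algebraic}. We use cell decomposition, piecewise smoothness and monotonicity, and definable choice without comment. Polynomial boundedness means that a definable function of one variable grows at most polynomially.

\begin{definition}
A sequence $\{x^k\}$ is \emph{non-oscillating} if every definable set contains $x^k$ either for all large $k$ or for only finitely many $k$.
\end{definition}

A definable image of a non-oscillating sequence is non-oscillating.

\begin{assumption}\label{ass}
(i) [Basic] $\cH=\R^n$, and $\cQ$ is symmetric and positive semi-definite.

(ii) [Definability] $\gra\cA$ is definable.

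(iii) [Restricted potential] There is a definable $g\in\Gamma_0(\cH)$ with $g(x)=g(x_\rsf)$ and
\[\gra\cA\cap(\cH\times\ran\cQ)\subseteq\gra\partial g .\]
\end{assumption}

Item (iii) implies the restricted monotonicity of \cite{XZ}. It does not require $\cA$ to be a subdifferential, or even monotone.

\begin{fact}\label{fact}
(i) \cite{KP} Up to a set of dimension less than $m$, a definable subset of $\R^m$ is a finite union of open definable sets with the following property. Any two points of one such set are joined within it by a path of length at most $C_m$ times their distance, where $C_m$ depends only on $m$.

(ii) (Cellular Yomdin--Gromov lemma \cite{BN}) A definable subset of $[0,1]^d\times[0,1]^e$ is the union of the images of finitely many definable Lipschitz maps $(t,\theta)\mapsto(\alpha(t),\beta(t,\theta))$. Each is defined on a product of two open cubes, possibly of dimension zero, and has $\alpha$ injective.
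\end{fact}

\section{Basic properties of definable germs}\label{sec_germs}

\subsection{Types and transport}
A \emph{type} $\fp$ on $\R^d$ is an ultrafilter in the Boolean algebra of definable sets. Its elements are called \emph{members}. We write $b^k\to\fp$ if each member contains $b^k$ for all large $k$. Thus a sequence is non-oscillating exactly when it tends to a type. A definable map \emph{preserves} $\fp$ if preimages of members are members.

All types below are \emph{full}: no member has dimension less than $d$. Every definable function is then $C^2$ on some open member. A \emph{germ} is a definable function considered on arbitrarily small members. It has a constant sign on some member, and a limit in $[-\infty,\infty]$ along $\fp$.

We write $F\lesssim G$ if $|F|\le CG$ on some member for some constant $C$. We write $F=o(G)$ if, for every $\eps>0$, $|F|\le\eps G$ on some member. For nonnegative germs, either $F\lesssim G$ or $G=o(F)$. The notation $F\asymp G$ means $F\lesssim G\lesssim F$.

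\begin{remark}\label{r_unif}
Let $F,G\ge0$ be definable functions on a definable family of sets $X_b$, with $d\ge1$. A \emph{section} is a germ $b\mapsto\xi(b)\in X_b$. If one of the relations $F\le G$, $F=o(G)$, $F\lesssim G$ holds along every section, then it holds uniformly on the fibers. For the first two, choose a section in the set where the bound fails. For the third, if $\sup_{X_b}F/G\to\infty$, choose a section along which $F/G\to\infty$. When $d=0$, the estimates on base points for which we use this remark are trivial.
\end{remark}

\begin{lemma}[cf.\ {\cite[Lemma~2.2]{Ding}}]\label{l_der}
For a germ $F$ and a vector $e$, there are a member $U$ and a constant $C$ such that $\ell\,|\partial_eF(b)|\le C|F(b)|$ whenever $b+[-\ell,\ell]e\subseteq U$.
\end{lemma}
\begin{proof}
Assume $F\ne0$. Choose an open member on which $F$ is $C^2$ and $F$, $L=\partial_eF/F$ and $\partial_eL$ have constant signs. On one half of the segment we have $|L|\ge|L(b)|$. The values of $|F|$ at the ends of that half then differ by a factor of at least $e^{\ell|L(b)|}$. If $\ell|L(b)|$ were unbounded, definable choice would give a definable function of $T$ exceeding $e^T$.
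\end{proof}

\begin{lemma}[Transport]\label{l_tr}
Let $(X_b)_{b\in\R^d}$ be a definable family of uniformly bounded sets. There is a bounded definable map $\Theta$ with the following property. If $v\in X_b$ and $X_{b'}\ne\varnothing$, then some $v'\in X_{b'}$ satisfies $|v-v'|\le|\Theta(b)-\Theta(b')|$.
\end{lemma}
\begin{proof}
Identify $\R^d$ definably with $(0,1)^d$, rescale the fibers, and apply Fact~\ref{fact}(ii). For each map, list the indicator of the image of $\alpha$ and the map $\alpha^{-1}$, extended by zero. Let $\Theta$ be a large multiple of this list.

Suppose $(b,v)=(\alpha(t),\beta(t,\theta))$. If $b'=\alpha(t')$, take $v'=\beta(t',\theta)$. Otherwise an indicator differs at $b$ and $b'$, and any $v'$ will do.
\end{proof}

We will often append indicators to $v$ as extra coordinates. They are preserved by the transport when $|\Theta(b)-\Theta(b')|<1$.

\subsection{Reduction to a thin tube}
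For $V\subseteq\R^m$, put $d_V(y)=\dist(y,\R^m\setminus V)$.

\begin{lemma}[cf.\ {\cite[Proposition~3.1]{Ding}}]\label{l_red}
Let $\{x^k\}\subset\R^n$ oscillate. There are $m<n$, orthonormal coordinates with projection $\pi:\R^n\to\R^m$, a definable Lipschitz graph $c(y)=(y,h(y))$ over $\R^m$, and a full type $\fq$ on $\R^m$, such that the following hold for $z^k=x^k-c(\pi x^k)$.

{\rm(i)} $\pi x^k\to\fq$, $Dh=o(1)$ along $\fq$, and $|z^k|=o(d_V(\pi x^k))$ for every $V\in\fq$.

{\rm(ii)} $z^k\ne0$ infinitely often.

{\rm(iii)} There is no non-oscillating sequence $(X^k,s^k)$ with $0<s^k=O(|z^k|)$ and $|x^k-X^k|=o(s^k)$.
\end{lemma}
\begin{proof}
Definable sets are Boolean combinations of open ones. Hence the sequence enters and leaves some open definable $O_0$ infinitely often. Fix a non-principal ultrafilter on $\mathbb N$ containing $\{k:x^k\in O_0\}$. ``Most $k$'' refers to this ultrafilter.

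Let $\mathcal O$ consist of the open definable sets that contain $x^k$ for most $k$, but not for all large $k$. Call a nonnegative sequence \emph{short} if it is at most $C\dist(x^k,\partial O)$ for most $k$, for some $C$ and some $O\in\mathcal O$. Sums and multiples of short sequences are short.

Choose a definable set $M$ of least dimension $m$ containing points $a^k$ with $|x^k-a^k|$ short. Since $\partial O_0$ qualifies, $m<n$. By minimality we may remove from $M$ any subset of smaller dimension. So assume that $M$ is a $C^1$ manifold, and choose coordinates in which the limit of $T_{a^k}M$ along the ultrafilter is $\R^m\times\{0\}$.

By Fact~\ref{fact}(i), the part of $M$ of slope less than one is, up to smaller dimension, a finite union of Lipschitz graphs. One of them contains $a^k$ for most $k$. Extend it to a definable Lipschitz graph $c$ by McShane's formula. Then $|z^k|$ and $|\pi x^k-\pi a^k|$ are short.

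Let $\fq$ consist of the definable sets containing $\pi x^k$ for most $k$. Let $V\in\fq$ with $V\ne\R^m$. The sequence $d_V(\pi x^k)$ is not short, because $\dim c(\partial V)<m$. Thus $\fq$ is full. Also $\pi a^k\in V$ for most $k$, which gives $Dh=o(1)$.

For $\eps>0$, consider the open set $\{x:|x-c(\pi x)|<\eps d_V(\pi x)\}$. For most $k$ it contains a ball about $x^k$ whose radius is a fixed multiple of $d_V(\pi x^k)$. It is therefore not in $\mathcal O$, so it contains $x^k$ for all large $k$. This proves (i). Item (ii) follows, since $c(\pi x^k)$ is non-oscillating.

In (iii), $s^k$ would be short. Then, for some $O\in\mathcal O$ and $\eps>0$, we have $\dist(X^k,\R^n\setminus O)\ge\eps s^k$ for most $k$. This is a definable condition on $(X^k,s^k)$, so it holds for all large $k$. Hence $x^k\in O$ for all large $k$, a contradiction.
\end{proof}

\subsection{Two frames}\label{sec_frames}
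Fix the data of Lemma~\ref{l_red}. A positive germ $\rho$ at $\fq$ is \emph{small} if $\rho=o(d_V)$ for every $V\in\fq$. By Lemma~\ref{l_der}, each germ $F$ satisfies $d_V|\nabla F|\lesssim|F|$ for some $V$. Consequently:
\begin{equation}\label{stable}
\parbox{0.84\textwidth}{a displacement of $y$ that is $o(d_V(y))$ for every $V\in\fq$ preserves convergence to $\fq$, and changes each nonzero germ by a factor $1+o(1)$.}
\end{equation}
There are two cases.

\emph{Case I.} Some positive germ $\rho$ has $0<\limsup|z^k|/\rho(\pi x^k)<\infty$. This germ is small, by Lemma~\ref{l_red}(i).

\emph{Case II.} The positive germs split into a class $\cL$, where this upper limit is $\infty$, and a class $\cU$, where it is $0$. Both classes are closed under positive multiples, and each finite $d_V$ lies in $\cU$. Germs in $\cL$ are negligible compared with those in $\cU$, so they are small. By cell decomposition, the sets
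\begin{equation}\label{conetype}
\{(y,r):y\in V,\ \rho_1(y)<r<\rho_2(y)\},\qquad V\in\fq,\quad \rho_1\in\cL\cup\{0\},\quad \rho_2\in\cU\cup\{\infty\},
\end{equation}
generate a full type on $\R^{m+1}$.

A \emph{frame} consists of a base variable $b$, a type $\fp$ and a scale $s(b)$ of one of the following kinds.
\begin{itemize}
\item \emph{Ball frame} of a small germ $\varrho$: $b=y$, $\fp=\fq$ and $s=\varrho(y)$.
\item \emph{Cone frame}, in Case II: $b=(y,r)$, $\fp$ is generated by \eqref{conetype}, and $s=r$.
\end{itemize}
Write $c(b)=c(y)$ and $\hat c=(c,s)$. The \emph{$K$-box} about $b$ is given by $|\tilde y-y|\le Ks(b)$ and, in the cone frame, $r/K\le\tilde r\le Kr$. By \eqref{stable}, any given member contains the $K$-box about $b$ for all $b$ in some smaller member. Lemma~\ref{l_der} therefore gives
\begin{equation}\label{der}
s|\nabla F|\lesssim|F|,\qquad s|\nabla_yF|=o(|F|),\qquad s|\nabla F|=o(1)\ \text{ if $F$ is bounded}.
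\end{equation}
For the last estimate, subtract the limit of $F$. In both frames, $D\hat c$ tends to a linear isometry.

\section{Energy of aligned steps}\label{sec_energy}
In this section, $\psi\in\Gamma_0(\R^n)$ is definable, $x^{k+1}\in\partial\psi(x^k)$, and $\{x^k\}$ oscillates. We use the data of Lemma~\ref{l_red}.

Recall that $\gra\partial\psi$ is closed and that $(x,x')\mapsto\psi(x)$ is continuous on it. If $x$ and $\psi(x)$ depend differentiably on parameters and $x'\in\partial\psi(x)$, the subgradient inequality gives $d(\psi(x))=\ip{x'}{dx}$.

\subsection{Aligned coordinates}
We measure the displacement of a point from the graph in the normal space at its \emph{successor}.

\begin{lemma}\label{l_chart}
{\rm(i)} For large $k$ there are points $y^k=\pi x^k+o(|z^k|)$ such that $\zeta^k=x^k-c(y^k)$ satisfies $Dc(y^{k+1})^\top\zeta^k=0$.

{\rm(ii)} Fix a small germ $\varrho$ and a constant $K$. Let $I$ be a sufficiently late interval of integers, finite or not, on which $|z^k|\le K\varrho(\pi x^k)$. There are points $\tilde y^k=\pi x^k+o(\varrho(\pi x^k))$, $k\in I$, such that $\tilde u^k=(x^k-c(\tilde y^k))/\varrho(\tilde y^k)$ satisfies
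\begin{equation}\label{ballchart}
Dc(\tilde y^{k+1})^\top\tilde u^k+\tfrac12(|\tilde u^k|^2-1)\nabla\varrho(\tilde y^{k+1})=0\qquad(k,k+1\in I).
\end{equation}
If $I$ is finite, we may take $\tilde y^k=y^k$ at its last index.
\end{lemma}
\begin{proof}
Write $x^k=(\pi x^k,w^k)$. Equation \eqref{ballchart} reads
\[
\tilde y^k=\pi x^k+Dh(\tilde y^{k+1})^\top(w^k-h(\tilde y^k))+\tfrac12\varrho(\tilde y^k)(|\tilde u^k|^2-1)\nabla\varrho(\tilde y^{k+1}).
\]
On the product of the closed balls with centers $\pi x^k$ and radii $\varrho(\pi x^k)$, the right side is continuous and equals $\pi x^k+o(\varrho(\pi x^k))$. The Schauder--Tychonoff theorem gives (ii). For (i), omit the last term and use the radii $|z^k|$.
\end{proof}

The next estimate is the reason for this choice. Its right side involves only the scale of the targets, however small that is compared with $s$.

\begin{lemma}\label{l_align}
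Fix a frame and a constant $K$, and put $\varrho=0$ in the cone frame. Let $V\in\fq$ be open, with $h$ and $\varrho$ of class $C^1$ on $V$. Consider triples $(u,y',\zeta')$ with $|u|\le K$, $y'\in V$ and
\[
c(y')+\zeta'\in\partial\psi(c(b)+su),\qquad Dc(y')^\top u+\tfrac12(|u|^2-1)\nabla\varrho(y')=0 .
\]
Put $t=|\zeta'|+\varrho(y')$. For $b$ in some member, any two such triples satisfy $|y_1'-y_2'|\le2(t_1+t_2)$.
\end{lemma}
\begin{proof}
By Remark~\ref{r_unif}, it suffices to treat two sections. Put $x=c(b)+su$, $x'=c(y')+\zeta'$ and
\[
\cE=s\big(\ip{c(y')}{u}+\tfrac12\varrho(y')(|u|^2-1)\big)-\psi(x).
\]
The partial derivative of this expression in $y'$ vanishes. By \eqref{der}, $|\nabla_ys|+s\|D_yu\|=o(1)$. Hence, along a section,
\[
\nabla_y\cE=-Dc(y)^\top\big(c(y')+\zeta'\big)+o(t).
\]
By convexity, $\psi(x_2)-\psi(x_1)$ lies between the two numbers $s\ip{x_i'}{u_2-u_1}$. Therefore $|\cE_1-\cE_2|\lesssim s(|y_1'-y_2'|+t_1+t_2)$. Applying \eqref{der} to $\cE_1-\cE_2$ gives
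\[
\big|Dc(y)^\top(c(y_1')-c(y_2'))\big|\le(1+o(1))(t_1+t_2)+o(|y_1'-y_2'|).
\]
The left side is $(1+o(1))|y_1'-y_2'|$, because $h$ is Lipschitz and $Dh(y)=o(1)$.
\end{proof}

In a given frame, define
\[
G(b,u)=\ip{c(b)}{u}+\tfrac12s(b)(|u|^2-1).
\]

\begin{definition}
A \emph{step} over $b$ is a triple $\xi=(b',u,u')$ such that, with $s=s(b)$ and $s'=s(b')$,
\[
x':=c(b')+s'u'\in\partial\psi(x),\qquad x:=c(b)+su,\qquad \nabla_bG(b',u)=0 .
\]
Let $\sigma$ be a definable map preserving $\fp$, and let $K\ge1$. Let $X_b$ be the set of steps over $b$ with $|u|,|u'|\le K$ and with $b'$ in the $K$-box about $\sigma b$. If these sets are nonempty on a member, we call $X$ an \emph{admissible family} and put $R=s\circ\sigma$.

A \emph{chain} over $U$ is a finite sequence of steps $(b^{k+1},u^k,u^{k+1})\in X_{b^k}$ whose base points $b^k$ lie in $U$.
\end{definition}

On a member, the sets $X_b$ are compact. Their targets $b'$ tend to $\fp$ uniformly, and $s'\asymp R$. In the ball frame, $s'/R\to1$. In the cone frame, the condition $\nabla_bG(b',u)=0$ says that $|u|=1$ and $Dc(y')^\top u=0$.

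\begin{lemma}\label{l_ball}
Let $\varrho$ be small. Suppose that $|z^k|\le K\varrho(\pi x^k)$ for infinitely many pairs of consecutive indices. Then there are $V\in\fq$ and an admissible family in the ball frame of $\varrho$ that contains all steps with $|u|,|u'|\le2K$ and $y,y'\in V$.
\end{lemma}
\begin{proof}
Put $K'=8K+4$. By \eqref{stable}, choose $V$ so that, on $V$, displacements of at most $K'\varrho$ change $\varrho$ by at most a factor of two. By Lemma~\ref{l_chart}(ii), the sequence supplies steps with $|u|,|u'|\le2K$ and $y'\in V$ over points of every member. So there is a section of such steps. Let $\sigma y$ be its target.

Lemma~\ref{l_align} gives $|y'-\sigma y|\le K'\max(\varrho(y'),\varrho(\sigma y))$ for every such step. The two values of $\varrho$ are therefore comparable, and $y'$ lies in the $2K'$-box about $\sigma y$. Applying this to the steps of the sequence and using \eqref{stable}, we see that $\sigma$ preserves $\fq$.
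\end{proof}

\subsection{Two-point estimates}
Fix an admissible family. For a step, put
\begin{gather*}
\Delta=u'-u,\qquad \kappa=|\nabla_bG(b,u)|,\qquad \lambda=s'/R,\\
\cE=sG(b',u)-\psi(x),\qquad E=\frac{\cE}{sR}-\frac\lambda4|\Delta|^2 .
\end{gather*}
We call $E$ the \emph{energy}. Since $\nabla_bG(b',u)=0$, a differentiable family of steps satisfies
\[
d\cE=G(b',u)\,ds+s\ip{c(b')+s'u}{du}-\ip{x'}{dx}.
\]
Substituting $dx=dc+u\,ds+s\,du$ and $u'=u+\Delta$ gives
\begin{equation}\label{id}
d\cE=-\ip{\hat c(b')}{d\hat c(b)}-s'\ip{\nabla_bG(b,u)}{db}-s'\ip{\Delta}{dx}.
\end{equation}

\begin{lemma}\label{l_two}
For $\xi_1,\xi_2\in X_b$, put $S=|E_1-E_2|+|\Delta_1|+|\Delta_2|+\kappa_1+\kappa_2$. The following hold uniformly.

{\rm(i)} $|b_1'-b_2'|\lesssim RS$. Moreover, $\phi(b_1')-\phi(b_2')=o(S)$ for every bounded germ $\phi$.

{\rm(ii)} $|E_1-E_2|\lesssim1$, and on some member
\[
E_2-E_1\le\lambda_1|u_2-u_1'|^2+\kappa_1^2-\tfrac18\big(\lambda_1|\Delta_1|^2+\lambda_2|\Delta_2|^2\big).
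\]
\end{lemma}
\begin{proof}
(i) Along a section, $\|Dx\|\lesssim1$ by \eqref{der}. Subtract the identities \eqref{id} for two sections, and apply \eqref{der} to $\cE_1-\cE_2$. This gives
\[
\big|D\hat c(b)^\top(\hat c(b_1')-\hat c(b_2'))\big|\lesssim RS .
\]
Boxes are convex and $D\hat c$ tends to an isometry, so the left side is $(1+o(1))|b_1'-b_2'|$. Remark~\ref{r_unif} makes the bound uniform. The claim on $\phi$ follows from \eqref{der}.

(ii) The inequality $\psi(x_2)\ge\psi(x_1)+s\ip{x_1'}{u_2-u_1}$ is equivalent to
\[
\cE_2-\cE_1\le\tfrac12ss_1'\big(|u_2-u_1'|^2-|\Delta_1|^2\big)+s\big(G(b_2',u_2)-G(b_1',u_2)\big).
\]
We have $\nabla_bG(b_2',u_2)=0$, and $R\|D^2\hat c\|=o(1)$ on the box. So the last bracket is $o(|b_1'-b_2'|^2/R)$. By symmetry, $|E_1-E_2|\lesssim1$. By (i),
\[
E_2-E_1\le\tfrac12\lambda_1|u_2-u_1'|^2-\tfrac14\lambda_1|\Delta_1|^2-\tfrac14\lambda_2|\Delta_2|^2+o(S^2).
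\]
Since $\kappa_2\lesssim\kappa_1+|u_2-u_1|$, we have
\[
S^2\lesssim|E_1-E_2|+|u_2-u_1'|^2+|\Delta_1|^2+|\Delta_2|^2+\kappa_1^2 .
\]
The error term can therefore be absorbed.
\end{proof}

\subsection{Length of chains}

\begin{proposition}\label{p_chain}
For an admissible family there are a definable function $N$ of the step, with $|\Delta|+\kappa\lesssim N$, and sections $\xi_1,\dots,\xi_L$, with
\[
E_1<\dots<E_L,\qquad N_i+N_j=o(|E_i-E_j|)\quad(i\ne j).
\]
Call \emph{index} of a step the least $l$ that minimizes $|E-E_l|$. Then the following hold.

{\rm(i)} A step of index $l$ satisfies $|E-E_l|+N_l\lesssim N$.

{\rm(ii)} There are a member $U$ and a constant $C$ such that, along every chain over $U$, the index is non-increasing and $\sum N\le C$.

{\rm(iii)} Let $w$ and $\gamma>0$ be germs, and let $\eps>0$. Over some member, every chain whose first step has $E\le w$ and whose last step has $E\ge w+\gamma$ satisfies $\sum_k\gamma(b^k)\le\eps$.
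\end{proposition}
\begin{proof}
\emph{Step 1: a desingularizing function.} We use Kurdyka's talweg argument \cite{Kur}. Represent a step by the bounded vector $v=(u,u',(b'-\sigma b)/R)$. By \eqref{id}, $|dE|\le C|\Delta|\,|dv|$ along curves in $X_b$.

For $w\in E(X_b)$, choose definably a point $v(w)$ that minimizes $|\Delta|$ on $\{E=w\}$, and let $\mu(w)$ be the minimum. Over a member, split the compact set $E(X_b)$ into finitely many points $w_l$ and open intervals. Do this so that on each interval $v$ is $C^2$, and its coordinates, the norm $\|\dot v\|_1$ and $\mu$ are monotone. On these intervals, $1\le C\mu\|\dot v\|_1$. The length of $v$ on each of them is bounded uniformly in $b$.

Let $\xi_l$ be the section $v(w_l)$. Move from the level of a given step in the direction in which $\mu$ does not increase. Since $\mu$ is lower semicontinuous, every step has an $l$ with
\begin{equation}\label{near}
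|E-w_l|+|\Delta_l|\lesssim|\Delta| .
\end{equation}

On each interval, measure the $\ell^1$-length of $v$ from the end at which $\|\dot v\|_1$ is larger. This is a concave definable function of the distance to that end. Extend it by a constant. Let $\varphi(a)$ be the sum of these functions and of $\sqrt a$, and put
\[
\chi_b(w)=\sum_l\operatorname{sgn}(w-w_l)\,\varphi(|w-w_l|/2).
\]
This function is definable, increasing, absolutely continuous, and uniformly bounded on $E(X_b)$.

For a step with $\Delta\ne0$, some $l$ has $E=w_l$ or $\varphi'(|E-w_l|)\ge1/(C|\Delta|)$. Also $\varphi'(|\Delta|^2)\ge1/(2|\Delta|)$. Here $\varphi'$ is the right derivative. By concavity,
\begin{equation}\label{KL}
\chi_b'(w)\ge\frac1{C|\Delta|}\qquad\text{for almost all $w$ with }|w-E|\le|\Delta|^2 .
\end{equation}

\emph{Step 2: companions.} Apply Lemma~\ref{l_tr} to the vectors formed by $v$, by $\chi_b(E)$, and by the indicators of $E\le(w_l+w_{l'})/2$ for all $l,l'$. Append $D\hat c$ to the resulting map $\Theta$, and set
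\[
\delta=|\Theta(b')-\Theta(b)|,\qquad N=|\Delta|+\delta .
\]
Then $\delta=o(1)$. Also $\kappa\lesssim\delta$, because $\nabla_bG(b',u)=0$.

Let $\xi\in X_b$ and $\xi^+\in X_{b'}$ be consecutive in a chain. Transport $\xi^+$ to a \emph{companion} $\bar\xi\in X_b$. It has the same indicators, and
\[
|\bar u-u'|\le\delta,\qquad |\chi_b(\bar E)-\chi_{b'}(E^+)|\le\delta .
\]
Lemma~\ref{l_two}(ii) gives
\begin{equation}\label{descent}
\bar E\le E-|\Delta|^2/C+C\delta^2 .
\end{equation}

\emph{Step 3: the index.} By Lemma~\ref{l_two}(i), $\delta_l\le\delta+o(|E-E_l|+N+N_l)$. With \eqref{near}, this gives $\min_l(|E-E_l|+N_l)\lesssim N$.

While two sections satisfy $|E_i-E_j|\lesssim N_i+N_j$, discard the one with the larger $N$. The last estimate persists. Renumber the remaining sections; they are separated as required. Suppose that the minimum is attained at $l'$ and that the index is $l\ne l'$. Then $|E-E_l|\le|E-E_{l'}|$ and $N_l\le|E_l-E_{l'}|\le2|E-E_{l'}|$. This proves (i).

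For a bounded germ $\phi$, write $[\phi]=\phi(b')-\phi(b)$, and let $[\phi]_l$ be its value on $\xi_l$. By (i) and Lemma~\ref{l_two}(i), steps of index $l$ satisfy
\begin{equation}\label{speed}
[\phi]=[\phi]_l+o(N).
\end{equation}
For scalar $\phi$, the germ $[\phi]_l$ has constant sign, while $\sum[\phi]$ telescopes. Hence chains of constant index $l$ satisfy
\begin{equation}\label{base}
\sum\big(|[\phi]|+|[\phi]_l|\big)=o(1)\Big(1+\sum N\Big),
\end{equation}
where $o(1)$ tends to zero as the member shrinks.

Suppose that $\xi$ has index $l$ and $\xi^+$ has a larger index. Put $w=(E_l+E_{l+1})/2$ and $\gamma=E_{l+1}-E_l$. Then $E\le w<\bar E$, and \eqref{descent} gives $|\Delta|^2+w-E\lesssim\delta^2$. Thus $N\lesssim\delta$, and $\gamma\lesssim\delta$ by (i). But \eqref{speed} gives $\delta\le\delta_l+o(\delta)$, so $\delta=o(\gamma)$. This is impossible on a small enough member. The index is therefore non-increasing.

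\emph{Step 4: the length.} It suffices to treat chains of constant index $l$. Put $t=\delta_l$ and
\[
\Phi_b(w)=\int_{E_l}^w\min\{\chi_b'(a),1/t\}\,da ,
\]
with $1/0=\infty$. This function is definable. Indeed, on each of finitely many intervals it is affine or differs from $\chi_b$ by a constant. Its increments are dominated by those of $\chi_b$.

By \eqref{speed}, $\delta\le2t+o(|\Delta|)$. So \eqref{descent} becomes $\bar E\le E-|\Delta|^2/C+Ct^2$. If $|\Delta|$ exceeds a large multiple of $t$, then \eqref{KL} gives $\Phi_b(\bar E)\le\Phi_b(E)-|\Delta|/C$. Otherwise, $\Phi_b(\bar E)\le\Phi_b(E)+Ct$. In both cases, with a new constant,
\[
\Phi_b(\bar E)\le\Phi_b(E)-|\Delta|/C+Ct .
\]

Apply Lemma~\ref{l_tr} again, now to the sets $\{(\chi_b(w),\Phi_b(w)):w\in E(X_b)\}$. Let $\Theta'$ be the resulting map and put $\delta'=|[\Theta']|$. There is a level $w$ at which $\chi_b$ and $\Phi_b$ are within $\delta'$ of $\chi_{b'}(E^+)$ and $\Phi_{b'}(E^+)$. For this level,
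\[
|\Phi_b(w)-\Phi_b(\bar E)|\le|\chi_b(w)-\chi_b(\bar E)|\le\delta+\delta' .
\]
Hence
\[
\Phi_{b'}(E^+)\le\Phi_b(E)-|\Delta|/C+C(t+\delta+\delta').
\]
Sum along the chain and apply \eqref{base} to the components of $\Theta$ and $\Theta'$. Since $\Phi$ and $N$ are bounded, $\sum N\le C+o(1)\sum N$. This proves (ii).

\emph{Step 5: proof of (iii).} On a member, the position of $w$ among the midpoints of the $E_l$ is fixed. So the first index of the chain is at most the last one. By (ii), the index has a constant value $l$.

Choose $\theta\in(0,1)$ different from the limits of all the germs $(E_i-w)/\gamma$, and put $w^*=w+\theta\gamma$. Repeat Step 2 with the additional indicator of $E\le w^*$. This gives an increment $\delta^*$, and we may assume $\delta^*\ge\delta$.

At some step the chain crosses $w^*$ upward. There $|\Delta|^2+w^*-E\lesssim(\delta^*)^2$, so $N\lesssim\delta^*$. By (i) and \eqref{speed},
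\[
\gamma\lesssim|w^*-E_l|\lesssim\delta^*\le2\delta_l^* .
\]
Thus $\gamma\le C\delta_l^*$ at one base point, with $C$ independent of the chain. On a small enough member, this inequality between germs holds everywhere or nowhere. So it holds along the whole chain. Now \eqref{base} and (ii) give $\sum\gamma=o(1)$.
\end{proof}

\section{Non-oscillation of subdifferential iterations}

\subsection{Main result}

\begin{theorem}\label{t_osc}
Let $\psi\in\Gamma_0(\R^n)$ be definable in a polynomially bounded o-minimal structure. Then every sequence with $x^{k+1}\in\partial\psi(x^k)$ for all $k$ is non-oscillating.
\end{theorem}

Suppose that the sequence oscillates, and apply Lemma~\ref{l_red}.

In Case I, use the ball frame of $\rho$. By Lemmas~\ref{l_chart}(ii) and~\ref{l_ball} and Proposition~\ref{p_chain}(ii), $\sum|\tilde u^{k+1}-\tilde u^k|<\infty$. So $\tilde u^k\to v$, and $v\ne0$ by the definition of Case I. Put $s^k=\rho(\tilde y^k)$ and $X^k=c(\tilde y^k)+s^kv$. Since $\tilde y^k\to\fq$, this contradicts Lemma~\ref{l_red}(iii).

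For the rest of the section, assume Case II and use the cone frame. With the coordinates of Lemma~\ref{l_chart}(i), put
\[
r^k=|\zeta^k|,\qquad b^k=(y^k,r^k),\qquad u^k=\zeta^k/r^k\quad(\text{if }r^k>0).
\]
Then $r^k=(1+o(1))|z^k|$, and every member of $\fp$ contains $b^k$ for infinitely many $k$. We say that there are \emph{excursions} if, for some $\rho\in\cL$, $r^k\le\rho(y^k)$ infinitely often.

\subsection{The scale of consecutive steps}

\begin{lemma}\label{l_ratio}
There are a member $U$ and an admissible family, with $R$ non-decreasing in $r$, such that $(b^{k+1},u^k,u^{k+1})\in X_{b^k}$ for all large $k$ with $b^k\in U$. If there are no excursions, then $b^k\to\fp$.

If there are excursions, then there are $\rho_0\in\cL$, a constant $C$ and a definable map $\sigma_0$ preserving $\fq$, such that every $\rho\in\cL$ with $\rho\ge\rho_0$ has the following properties.

{\rm(a)} For large $k$, $r^k\le\rho(y^k)$ implies $r^{k+1}\le C\rho(y^{k+1})$, and $r^k>\rho(y^k)$ implies $r^{k+1}\ge\rho(y^{k+1})/C$.

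{\rm(b)} Along $\fq$, the steps over points $(y,r)\in U$ with $r\le\rho(y)$ satisfy $|y'-\sigma_0y|+R(y,r)\lesssim\rho(\sigma_0y)$.
\end{lemma}
\begin{proof}
\emph{Step 1: approximate monotonicity.} By Fact~\ref{fact}(i), choose an open $V\in\fq$ on which $h$ is $C^1$ and $\frac1{400}$-Lipschitz. Consider triples $(\zeta,y',\zeta')$ over $y$ with
\[
c(y')+\zeta'\in\partial\psi(c(y)+\zeta),\qquad y'\in V,\qquad Dc(y')^\top\zeta=0,\qquad|\zeta|<\rho_\infty(y).
\]
By Lemma~\ref{l_align} and \eqref{conetype}, we can choose $\rho_\infty\in\cU\cup\{\infty\}$ so that, for $y$ in a member, any two triples satisfy
\begin{equation}\label{flat}
|y_1'-y_2'|\le2(|\zeta_1'|+|\zeta_2'|).
\end{equation}
We also have $|\ip{\zeta_i}{c(y_1')-c(y_2')}|\le\frac1{200}|\zeta_i||y_1'-y_2'|$. Monotonicity of $\partial\psi$ then gives
\begin{equation}\label{mono}
\ip{\zeta_1-\zeta_2}{\zeta_1'-\zeta_2'}\ge-\tfrac1{100}(|\zeta_1|+|\zeta_2|)(|\zeta_1'|+|\zeta_2'|).
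\end{equation}

\emph{Step 2: finitely many scales.} Partition the unit sphere into finitely many definable pieces $\Sigma_a$ of diameter at most $1/10$. Taking the infimum over triples over $y$, let
\[
R_a(y,r)=\inf\{|\zeta'|:\ |\zeta|\ge r,\ \zeta/|\zeta|\in\Sigma_a\}\in[0,\infty].
\]
This function is non-decreasing in $r$. Suppose that $\zeta_1'$ and $\zeta_2$ point into the same piece and that $|\zeta_2|\ge2|\zeta_1|$. Then \eqref{mono} gives
\[
1.5|\zeta_2'|-0.495|\zeta_1'|\ge-0.015(|\zeta_1'|+|\zeta_2'|),
\]
so $|\zeta_1'|\le4|\zeta_2'|$. Let $a_k$ be the piece containing $u^k$. For large $k$, whenever the pieces are defined,
\begin{equation}\label{sandwich}
R_{a_k}(b^k)\le r^{k+1},\qquad r^{k+1}\le4R_{a_{k+1}}(y^k,r)\quad\text{for all positive }r\ge2r^k .
\end{equation}

Choose $U$ of the form \eqref{conetype} with the following properties.
\begin{itemize}
\item Each $R_a$ is zero throughout $U$, infinite throughout $U$, or finite and positive throughout $U$.
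\item Those of the last kind satisfy $R_a(y,2r)\le C_1R_a(y,r)$ on $U$. This is possible by \eqref{der}.
\item For two of the last kind, $R_a/R_{a'}$ is bounded on $U$ if $R_a\lesssim R_{a'}$, and exceeds $8C_1$ on $U$ otherwise.
\end{itemize}
Let $k$ be large with $b^k\in U$. By \eqref{sandwich} at times $k$ and $k-1$, $R_{a_k}$ is finite and positive. In particular, $r^{k+1}>0$. If also $b^{k+1}\in U$, then $R_{a_k}\lesssim R_{a_{k+1}}$.

Suppose that there are no excursions. Then $b^k\to\fp$; when $\cL=\varnothing$, this uses the fact that $r^k$ stays positive. The $\asymp$-class of $R_{a_k}$ is eventually constant. Let $R$ be one of the $R_a$ in that class. Then $r^{k+1}\asymp R(b^k)$.

\emph{Step 3: excursions.} Suppose that there are excursions. Choose $\rho_0\in\cL$ above the lower boundary of $U$, with $r^k\le\rho_0(y^k)$ infinitely often.

By \eqref{stable}, choose a member of $\fq$ on which displacements of at most $4\rho_0$ change $\rho_0$ by at most a factor of two. There is a section of triples with $y'$ in that member and $|\zeta'|\le\rho_0(y')$. Let $\sigma_0y$ be its target. By \eqref{flat},
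\[
|y^{k+1}-\sigma_0y^k|\le\max\{4r^{k+1},8\rho_0(y^{k+1})\}.
\]
So $\sigma_0$ preserves $\fq$, and $\rho(y^{k+1})/\rho(\sigma_0y^k)\to1$ for every positive germ $\rho$.

Let $\rho\in\cL$ with $\rho\ge\rho_0$, and let $\Lambda_a$ be the limit of $R_a(y,\rho(y))/\rho(\sigma_0y)$ along $\fq$. There are infinitely many maximal runs of times with $r^k>\rho(y^k)$. By \eqref{sandwich}, the first piece $a$ of a late run has $\Lambda_a\ge1/(4C_1)$, and the last piece $a'$ of any late run has $\Lambda_{a'}\le1$. Thus $R_{a'}\lesssim R_a$.

The class does not decrease within a run. Hence all pieces of all late runs have the same class. Runs for $\rho$ lie within runs for $\rho_0$, so this class does not depend on $\rho$. Let $R$ be one of the $R_a$ in it. Then
\[
R(y,\rho(y))\asymp\rho(\sigma_0y),
\]
with constants independent of $\rho$. Together with \eqref{sandwich} and the monotonicity of $R$, this proves (a).

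It also gives $r^{k+1}\asymp R(b^k)$ whenever $r^k>\rho_0(y^k)$. At the last time of a run, the upper bound comes from $r^{k+1}\le\rho_0(y^{k+1})\lesssim R(b^k)$. Shrink $U$ so that $r>\rho_0$ on it.

\emph{Step 4: the family.} In either situation there is a section, at $\fp$, of triples with $|\zeta|=r$ and $|\zeta'|\le CR$. Let $y'(b)$ be its target and put $\sigma b=(y'(b),R(b))$. By \eqref{flat}, there is $K$ such that $b^{k+1}$ and $\sigma b^k$ lie in each other's $K$-boxes for large $k$ with $b^k\in U$.

If $k$ is large and $b^k$ lies in a small enough member, then $b^{k+1}$ lies in any prescribed member. This follows from $b^k\to\fp$ or from (a). The same is then true of $\sigma b^k$. Since the sequence visits every member infinitely often, $\sigma$ preserves $\fp$. This gives the admissible family.

Finally, shrink $U$ so that all targets have $y'\in V$. Then (b) follows from \eqref{flat} and $R(y,r)\le R(y,\rho(y))$.
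\end{proof}

\subsection{Exclusion of excursions}

\begin{lemma}\label{l_exc}
There are no excursions.
\end{lemma}
\begin{proof}
Suppose that there are. The index must drop between a rise of the radius and the next fall. So it must recover, infinitely often, between a fall and the next rise. We show that the energy of a ball frame forbids this.

Apply Proposition~\ref{p_chain} to the family of Lemma~\ref{l_ratio}. We choose in turn a small $\eps>0$, a germ $\rho$ and a large $H$. The constants $C$ below do not depend on these choices, and all times are taken large.

\emph{Step 1: preparation.} Let $i>j$ and $\gamma=E_i-E_j$. Suppose that $\gamma$ has a positive limit. Then $\cE_i-\cE_j=\gamma_1rR$, where $\gamma_1$ is a germ with the same limit. Since $\partial_rR\ge0$, \eqref{id} and \eqref{der} give
\begin{equation}\label{order}
r_j'-r_i'=\partial_r(\cE_i-\cE_j)+o(R)\ge\tfrac12(\lim\gamma)R .
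\end{equation}

Let $\Theta_0$ be the map of Lemma~\ref{l_tr} for the vectors formed by $v$ and by the indicators of $|E-E_l|\le|E_i-E_j|/4$, for all $l,i,j$. Shrink $U$, keeping the form \eqref{conetype}, so that the following hold on it.
\begin{itemize}
\item The estimates of Lemma~\ref{l_two} and Proposition~\ref{p_chain}(i),(ii) are valid, and $r\|D\Theta_0\|\le1$.
\item Each gap $\gamma=E_i-E_j$ satisfies $N_i+N_j\le\gamma$ and $r|\nabla\gamma|\le C\gamma$.
\item Each gap either is at most $\eps$, or has a positive limit and satisfies \eqref{order}.
\end{itemize}

Choose $\rho\in\cL$ above $\rho_0$ and above twice the lower boundary of $U$. Define the \emph{drift} of a step by
\[
\eta=\log\frac{r'}{\rho(y')}-\log\frac r{\rho(y)},
\]
and let $\eta_l$ be the drift of $\xi_l$. The sign of $\eta_l$ changes only along finitely many graphs $r=\beta(y)$. Multiplying $\rho$ by a constant does not change $\eta$. So we may assume that each such $\beta$ satisfies $\beta<\rho$ or $\beta/\rho\to\infty$. Then every $\eta_l$ has constant sign on the annulus
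\[
\mathcal N=\{(y,r):\rho(y)\le r\le e^{2H}\rho(y)\},
\]
for $y$ in a member of $\fq$.

By Lemma~\ref{l_ratio}(b), the targets $y'$ of the steps over $\mathcal N$ tend to $\fq$. Moreover, $R|\nabla\log\rho|=o(1)$ on the segment between two targets over the same point. By Lemma~\ref{l_two}(i),
\begin{equation}\label{drift}
\text{the drifts of two steps over a point of $\mathcal N$ differ by at most }CS .
\end{equation}

Suppose that $i>j$ and $\eta_j<0<\eta_i$ on $\mathcal N$. Since $\rho(y_i')/\rho(y_j')\to1$, \eqref{order} is impossible. Hence
\begin{equation}\label{gap}
|\eta_i|+|\eta_j|\le C\gamma\quad\text{and}\quad\gamma\le\eps\qquad\text{on }\mathcal N .
\end{equation}

\emph{Step 2: choice of a height.} Put $\ell_k=\log(r^k/\rho(y^k))\in[-\infty,\infty)$. A \emph{fall} is a time interval that starts with $\ell\ge H$, ends with $\ell\le0$, and has $0<\ell<H$ in between. A \emph{rise} is defined in the reverse way. There are infinitely many of each, and they alternate.

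By Lemma~\ref{l_ratio}(a), $\ell\le H+C\le2H$ from the start of a fall to the end of the next rise. Also, the first step of a rise ends at $\ell\le C$. Discard that step. What remains of the rise, the next fall and the steps between them form one chain over $U$.

A step of index $l$ in a rise or a fall satisfies $|\ell_{k+1}-\ell_k-\eta_l(b^k)|\le CN$, by \eqref{drift}. Call it \emph{good} if both of the following hold:
\begin{itemize}
\item $N\le\eps|\eta_l(b^k)|$;
\item the sum of $|\eta_l|$, over this step and the later steps of index $l$ in the same rise or fall, is at least one.
\end{itemize}
Since $\sum N\le C$, the other steps of a rise or fall contribute at most $C/\eps$ to $\sum|\ell_{k+1}-\ell_k|$.

Let $T_n\subseteq(0,H)$ be the set of heights that are crossed downward by a good step of the $n$-th fall, and upward by a good step of the next rise. For $H$ large, each $T_n$ has measure at least one. For $\theta\in T_n$, let $j_n(\theta)$ and $i_n(\theta)$ be the indices of two such steps. The corresponding drifts $\eta_j$ and $\eta_i$ are negative and positive, so the two indices differ.

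Proposition~\ref{p_chain}(ii) gives $j_{n+1}(\theta')\le i_n(\theta)$ for all $\theta\in T_n$ and $\theta'\in T_{n+1}$. Indices cannot decrease forever. Hence, for infinitely many $n$, we have $i_n(\theta)>j_n(\theta)$ for every $\theta\in T_n$. Some $\theta$ belongs to infinitely many of these sets $T_n$.

Fix such a $\theta$, and a pair $i>j$ that occurs with it infinitely often. Put $\gamma=E_i-E_j$ and $\varrho=e^\theta\rho$. Then \eqref{gap} holds. Let $k^-<k^+$ be the times of the two good steps. They can be taken arbitrarily late.

\emph{Step 3: comparison with the ball frame.} Apply Lemmas~\ref{l_chart}(ii) and~\ref{l_ball} to $\varrho$ on $[k^-,k^++1]$, with $\tilde y^k=y^k$ at the last index. We obtain a chain in the ball frame, whose quantities carry a tilde.

Let $k=k^\pm$. Omit the superscript $k$ and mark time $k+1$ with a prime. Let $l=j$ at $k^-$ and $l=i$ at $k^+$. Goodness and \eqref{gap} give
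\[
N\le C\eps\gamma,\qquad|E-E_l|\le\gamma/4,\qquad|\ell_k-\theta|+|\ell_{k+1}-\theta|\le C\gamma .
\]
Put $e=|\tilde y-y|/\varrho(y)$, which is $o(1)$. Then
\[
\tilde u=\frac{\zeta}{\varrho(y)}-\frac{(\tilde y-y,0)}{\varrho(y)}+o(e),\qquad\Big|\frac\zeta{\varrho(y)}-u\Big|\le C\gamma ,
\]
and the same holds at time $k+1$. Insert this into \eqref{ballchart}, and use $Dc(y')^\top\zeta=0$ and \eqref{der}. We find $e=o(\gamma+e')$. The two expansions also give $e'\le C(|\tilde\Delta|+e+\gamma)$. At $k^+$ we have $e'=0$. Hence
\begin{equation}\label{e}
e=o(\gamma+|\tilde\Delta|)\ \text{ at }k^-,\qquad e=o(\gamma)\ \text{ and }\ |\tilde\Delta|\le C\gamma\ \text{ at }k^+ .
\end{equation}

Put $\nu=\gamma+e$ and $b_0=(\tilde y,\varrho(\tilde y))$. Then $|b_0-b|\le C\nu r$, and $\gamma(b_0)$ is within a factor $C$ of $\gamma(b)$. Use $\Theta_0$ to transport the cone step at time $k$ to a step $\xi_0=((y_0',r_0'),u_0,u_0')$ over $b_0$. It satisfies
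\[
|u_0-u|+|\Delta_0|+\kappa_0\le C\nu,\qquad|E(\xi_0)-E_l(b_0)|\le\gamma(b_0)/4 .
\]
By \eqref{drift} and \eqref{gap}, its drift is at most $C\nu$ in absolute value.

Since $|u_0|=1$, the triple $\tilde\xi_0=(y_0',u_0,r_0'u_0'/\varrho(y_0'))$ is a step of the ball family over $\tilde y$. It has the same $\cE$ and $\kappa$ as $\xi_0$, and $|\tilde\Delta_0|\le C\nu$. Therefore
\[
|\tilde E(\tilde\xi_0)-\alpha E(\xi_0)|\le C\nu^2,\qquad\alpha:=R(b_0)/\tilde R(\tilde y)\in[1/C,C].
\]

Let $\tilde\xi$ be the ball step at time $k$. It lies over the same point as $\tilde\xi_0$. Apply Lemma~\ref{l_two}(ii) in the ball frame, where $\lambda\to1$. At $k^-$ use the ordered pair $(\tilde\xi_0,\tilde\xi)$, and at $k^+$ use $(\tilde\xi,\tilde\xi_0)$. This gives
\[
\tilde E(\tilde\xi)\le\tilde E(\tilde\xi_0)+C\nu^2-\tfrac19|\tilde\Delta|^2\ \text{ at }k^-,\qquad
\tilde E(\tilde\xi)\ge\tilde E(\tilde\xi_0)-C\nu^2\ \text{ at }k^+ .
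\]
By \eqref{e}, the net error is at most $C\gamma^2\le C\eps\gamma$ at both times. So, for $\eps$ small,
\[
\tilde E\le\alpha(E_j+\gamma/3)\ \text{ at }k^-,\qquad\tilde E\ge\alpha(E_j+2\gamma/3)\ \text{ at }k^+ .
\]
The right sides are evaluated at $(\tilde y,\varrho(\tilde y))$, so they are germs at $\fq$.

\emph{Step 4: contradiction.} By Proposition~\ref{p_chain}(iii) in the ball frame,
\[
\sum_{k=k^-}^{k^+}\gamma\big(\tilde y^k,\varrho(\tilde y^k)\big)\to0\qquad\text{as }k^-\to\infty .
\]
On the other hand, the step at $k^-$ is good. By \eqref{gap}, $\sum\gamma(b^k)\ge1/C$ over the rest of its fall. Since $r|\nabla\gamma|\le C\gamma$, each of these terms is at most a constant multiple of $\gamma(\tilde y^k,\varrho(\tilde y^k))$. That constant may depend on $H$, but not on $k$. This is a contradiction.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{t_osc}]
By Lemmas~\ref{l_ratio} and~\ref{l_exc}, $b^k\to\fp$, and all late steps belong to an admissible family. By Proposition~\ref{p_chain}(ii), $u^k$ converges to some $v$. Then $s^k=r^k$ and $X^k=c(y^k)+r^kv$ contradict Lemma~\ref{l_red}(iii).
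\end{proof}

\begin{remark}
Theorem~\ref{t_osc} also covers non-convex proximal sequences. Let $f$ be proper and definable, and let $x^{k+1}$ be any global minimizer of $\tau f+\frac12|\cdot-x^k|^2$. Then $x^{k+1}\in\partial\psi(x^k)$ for $\psi=(\tau f+\frac12|\cdot|^2)^*$.
\end{remark}

\section{Convergence analysis}

\subsection{Convergence in the whole space}
We consider two ways of choosing $x^{k+1}\in\cT x^k$.
\begin{itemize}
\item A \emph{definable selection}: $x^{k+1}=\mathcal S(x^k_\rsf)$ for a definable map $\mathcal S$. Under Assumption~\ref{ass}(ii), this includes the element of least norm when it is unique. It also includes every run along which $\cT x^k$ is a singleton.
\item The \emph{nearest-point selection}: $x^{k+1}$ is a point of $\cT x^k$ nearest to $x^k$.
\end{itemize}
Some rule is necessary, as the case $\cA=0$ shows.

\begin{theorem}\label{t_con}
Under Assumption~\ref{ass}, let $\{x^k\}$ be an infinite sequence generated by \eqref{T}.

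{\rm(i)} For every selection, $\{x^k_\rsf\}$ is non-oscillating, and $\phi(x^k_\rsf)$ is eventually monotone for each definable real function $\phi$.

{\rm(ii)} With a definable selection, either $|x^k|\to\infty$, or $\{x^k\}$ has finite length and converges.

{\rm(iii)} With the nearest-point selection, $\{x^k\}$ has finite length and converges whenever it is bounded.

If $\gra\cA$ is closed, the limit in {\rm(ii)} or {\rm(iii)} lies in $\zer\cA$.
\end{theorem}
\begin{proof}
(i) We have $\cQ(x^k-x^{k+1})\in\cA x^{k+1}\cap\ran\cQ\subseteq\partial g(x^{k+1})$. Equip $\ran\cQ$ with the inner product $\ip{\cQ\,\cdot}{\cdot}$. In this space $x_\rsf^{k+1}=\nabla\psi(x_\rsf^k)$, where $\psi$ is the conjugate of $g+\frac12|\cdot|_\cQ^2$. So Theorem~\ref{t_osc} applies. The definable function $\phi\circ\nabla\psi-\phi$ then has an eventually constant sign along the sequence.

(ii) By (i), each coordinate of $x^k$ is eventually monotone.

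(iii) Let $K$ bound the sequence, and apply Lemma~\ref{l_tr} to $X_b=\{x\in\cT b:|x|\le K\}$. Since $x^k\in X_{x_\rsf^{k-1}}$ and $X_{x_\rsf^k}\ne\varnothing$,
\[
|x^{k+1}-x^k|\le|\Theta(x_\rsf^k)-\Theta(x_\rsf^{k-1})| .
\]
The right side is summable by (i).

The last claim follows by passing to the limit in $\cQ(x^k-x^{k+1})\in\cA x^{k+1}$.
\end{proof}

\begin{remark}
Theorem~\ref{t_con} does not assume that a zero exists. If $\gra\cA$ is closed and $\zer\cA=\varnothing$, it gives $|x^k|\to\infty$ for every definable selection.
\end{remark}

\subsection{Examples}
We identify $\R^2$ with $\mathbb C$.

\begin{example}[Monotonicity cannot replace the restricted potential]\label{eg_1}
Let $\cH=\mathbb C^2$, let $\cQ$ be the projection onto the first factor, and put
\[
F(v,w)=\tfrac12\big(|v^2+w|+|v|^2\big)=\tfrac12\max_{|\theta|\le1}\big(\operatorname{Re}\bar\theta(v^2+w)+|v|^2\big).
\]
The second expression shows that $F$ is convex. For real $\beta$, define $\cA$ by
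\[
\cA^{-1}(v,w)=\partial F(v,w)+(\mathrm i\beta v,0).
\]
This operator is semi-algebraic and maximally monotone. Its zero set is the disc $\{0\}\times\{|\theta|\le\frac12\}$.

If $x_\rsf^k\ne0$, the next iterate is unique:
\[
x_\rsf^{k+1}=(2+\mathrm i\beta)v,\qquad x_\ksf^{k+1}=\frac{v^2}{2|v|^2},\qquad\text{where }v=\frac{x_\rsf^k}{3+\mathrm i\beta}.
\]
For $\beta=1$, the range component is multiplied by $(7+\mathrm i)/10$ at each step. The kernel component turns through a fixed angle and does not converge.

For $\beta=0$, Assumption~\ref{ass} holds with $g(x)=|x_\rsf|^2/4$. Theorem~\ref{t_con} applies, although $\cT$ has no selection that is continuous at the limit.
\end{example}

\begin{example}[Definability cannot be dropped]\label{eg_2}
The map $v\mapsto v^2e^{\mathrm i\log|v|}$, extended by zero, has a Lipschitz derivative. So
\[
F(v,w)=\big|v^2e^{\mathrm i\log|v|}+w\big|+M|v|^2
\]
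is convex for large $M$. Minimize $f=F^*$ over $(u_1,u_2)\in\mathbb C^2$ subject to $u_1=0$. The solution set is the disc $\partial F(0,0)$.

Run \eqref{alm} with $\tau=1/(2M+2)$ and $\tau q^0=1$. Every subproblem has a unique solution, $\tau q^k=2^{-k}$, and $u^k=\nabla F(2^{-k},0)$. Thus $u_2^k=e^{-\mathrm ik\log2}$ does not converge.
\end{example}

\section{Application to the augmented Lagrangian method}
Consider
\begin{equation}\label{prob}
\min_u f(u)\quad\text{subject to}\quad Bu=b,
\end{equation}
where $f\in\Gamma_0(\R^p)$ is definable. Since $f$ may take the value $+\infty$, this includes second-order cone and semidefinite programs. With slack variables, it also includes definable convex inequality constraints.

\begin{corollary}\label{c_alm}
Fix $\tau>0$ and $q^0$, and solve the subproblems in \eqref{alm} exactly.

{\rm(i)} Suppose that \eqref{prob} has a feasible point at which $f$ is finite, and that the subproblems have solutions. With a definable selection, either $|u^k|\to\infty$, or $u^k$ converges to a solution of \eqref{prob}.

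{\rm(ii)} Suppose that the solution set of \eqref{prob} is nonempty and bounded. Then every subproblem has a nonempty compact convex set of solutions. With a definable selection or the nearest-point selection, $\{u^k\}$ has finite length and converges to a solution of \eqref{prob}.
\end{corollary}
\begin{proof}
As in \cite[Sect.~7.1]{XZ}, the iteration \eqref{alm} is \eqref{T} with
\[
\cA(u,q)=\big(\tau^{-1}\partial f(u)-B^\top q,\ Bu-b\big),\qquad\cQ(u,q)=(0,q).
\]
Put $g(q)=\tau^{-1}f^*(\tau B^\top q)-\ip qb$. If $(0,v)\in\cA(u,q)$, then $u\in\partial f^*(\tau B^\top q)$, and so $v=Bu-b\in\partial g(q)$. Thus Assumption~\ref{ass} holds as soon as one step exists.

Let $\bar u$ be feasible with $f(\bar u)$ finite. Then $g\ge-f(\bar u)/\tau$. Since $g(q^{k+1})+|q^{k+1}-q^k|^2\le g(q^k)$, we have $Bu^k\to b$. By Fenchel's equality,
\[
f(u^{k+1})=\tau\ip{q^{k+1}}{q^k-q^{k+1}}-\tau g(q^{k+1})\le f(\bar u)+\frac\tau2\big(|q^k|^2-|q^{k+1}|^2\big).
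\]
By Theorem~\ref{t_con}(i), $|q^k|$ is eventually monotone. Hence $\limsup f(u^k)\le f(\bar u)$, and every cluster point of $\{u^k\}$ solves \eqref{prob}. With a definable selection, each coordinate of $u^k$ is eventually monotone. This proves (i).

In (ii), no nonzero $d$ satisfies both $Bd=0$ and $f^\infty(d)\le0$, where $f^\infty$ is the recession function. So the subproblems are level-bounded, and the sets $\{u:f(u)\le\alpha,\ |Bu-b|\le1\}$ are bounded. Thus $\{u^k\}$ is bounded, which settles the case of a definable selection.

For the nearest-point selection, repeat the proof of Theorem~\ref{t_con}(iii), with $X_q$ the set of subproblem solutions of norm at most $\sup_k|u^k|$.
\end{proof}

No constraint qualification is used in Corollary~\ref{c_alm}, and the multipliers may be unbounded.

\section{Concluding remarks}
For definable problems with a restricted potential, the range components of the degenerate PPM do not oscillate. This property replaces single-valuedness and Lipschitz continuity of the resolvent in the analysis of the kernel components. Several questions remain open.
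\begin{itemize}
\item The proof uses exact steps and a constant penalty. Which error criteria and penalty updates preserve primal convergence?
\item Polynomial boundedness enters through Lemma~\ref{l_der}. The result of \cite{DJK} for flows suggests that Theorem~\ref{t_osc} may hold in every o-minimal structure. That would cover exponential cone programs.
\item Douglas--Rachford splitting generally has no restricted potential. By Example~\ref{eg_1}, a general convergence theorem for such methods needs more than definability and maximal monotonicity.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{AB} H.~Attouch and J.~Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, \emph{Math. Program.} 116 (2009), 5--16.
\bibitem{BN} G.~Binyamini and D.~Novikov, The Yomdin--Gromov algebraic lemma revisited, \emph{Arnold Math. J.} 7 (2021), 419--430.
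\bibitem{BP} J.~Bolte and E.~Pauwels, Curiosities and counterexamples in smooth convex optimization, \emph{Math. Program.} 195 (2022), 553--603.
\bibitem{BCLN} K.~Bredies, E.~Chenchene, D.~A. Lorenz and E.~Naldi, Degenerate preconditioned proximal point algorithms, \emph{SIAM J. Optim.} 32 (2022), 2376--2401.
\bibitem{Ding} Y.~Ding, Non-oscillation of real analytic gradient trajectories, arXiv:2612.21513, 2026.
\bibitem{DJK} T.~Do, A.~Jentzen and B.~Kuckuck, Non-oscillation of gradient trajectories for definable potentials, arXiv:2612.33902, 2026.
\bibitem{DM} L.~van den Dries and C.~Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.
\bibitem{Kur} K.~Kurdyka, On gradients of functions definable in o-minimal structures, \emph{Ann. Inst. Fourier} 48 (1998), 769--783.
\bibitem{KMP} K.~Kurdyka, T.~Mostowski and A.~Parusi\'nski, Proof of the gradient conjecture of R.~Thom, \emph{Ann. of Math.} 152 (2000), 763--792.
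\bibitem{KP} K.~Kurdyka and A.~Parusi\'nski, Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture, \emph{Adv. Stud. Pure Math.} 43 (2006), 137--177.
\bibitem{LRS} X.~Li, R.~T. Rockafellar and D.~Sun, Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization, arXiv:2609.23519, 2026.
\bibitem{Roc} R.~T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, \emph{Math. Oper. Res.} 1 (1976), 97--116.
\bibitem{XZ} F.~Xue and H.~Zhang, On degenerate preconditioned proximal point methods under restricted monotonicity, arXiv:2401.08431.
\end{thebibliography}

\end{document}
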